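# On the Blessing and the Curse of Class Imbalance for Learning Convex Decision Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

A rare class is widely held to be harder to learn than a common one. Statistical theory has mostly attributed this to the shortage of minority examples: with $n$ examples and minority prior $p$, standard rates for the arithmetic mean of the true positive and true negative rates (AM) depend on $p$ only through $np$. We show that the prior has a large effect of its own, and we determine this effect for convex decision regions under Gaussian data in $\mathbb R^d$. For constant $p$, small constant AM-regret requires $\exp(\tilde\Theta(\sqrt d))$ minority examples. If the minority class is a convex set, this number falls to $\exp(\tilde\Theta(\sqrt d/\ln(1/p)))$, and eventually to $O(d^2)$. A rare convex class can therefore be learned from far fewer examples *in total* than a balanced one. If we know only that a decision region of the optimal classifier is convex, the number rises to $\exp(\tilde\Theta(\sqrt d\,\ln(1/p)))$. Empirically balanced hinge loss minimization attains both bounds.

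## 1. Introduction

In applications such as screening, fraud detection and fault diagnosis, the class of interest makes up a small fraction $p$ of the population. A long-standing question is whether the resulting difficulty comes from *absolute* rarity, meaning that there are few minority examples, or from *relative* rarity, meaning that $p$ itself is small (Japkowicz & Stephen, 2002; Weiss, 2004).

Menon et al. (2013) showed that thresholded class probability estimates and empirically balanced risk minimization are consistent for the AM measure when the distribution is fixed. Later finite-sample results point to absolute rarity as the only cause. For VC-type classes, the regret of balanced risk minimization is controlled by $np$, even as $p\to0$ (Aghbalou et al., 2024). For Lipschitz class-conditional densities, the minimax rate depends only on the minority sample size (Chatterji et al., 2022).

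We show that for nonparametric problems in high dimension, relative rarity matters greatly and can act in either direction. We study a standard benchmark, convex decision regions under a Gaussian marginal, and determine the required number of minority examples up to factors of $\ln d$ in the exponent (Table 1).

*Table 1.* Logarithm of the expected number of minority examples needed for AM-regret $1/10$. Here $L=\ln(1/p)$ and $C\le L\le c\sqrt d/\ln d$.

| Family of distributions | Lower bound, any algorithm | Upper bound, Algorithm 1 |
|---|---|---|
| Minority class is a convex set | $c\sqrt d/L$ | $C(\sqrt d/L)\ln^2 d$ |
| An optimal decision region is convex | $c\sqrt d\,L$ | $C\sqrt d\,L\ln d$ |

The gain in the first row survives the cost of waiting for rare examples. At $L=d^{1/4}\ln d$, a total of $\exp(O(d^{1/4}\ln d))$ labeled examples suffices, whereas constant $p$ requires $\exp(\Omega(\sqrt d))$. The upper bound extends to all log-concave class probability functions, with $L$ replaced by a noise-adjusted quantity.

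The closest earlier result is due to Klivans et al. (2008). They learn convex sets to misclassification error $\epsilon$ from $d^{O(\sqrt d/\epsilon^2)}$ examples, and prove a $2^{\Omega(\sqrt d)}$ lower bound. Controlling the AM-regret this way requires $\epsilon$ of order $p$, which puts $\sqrt d/p^2$ in the exponent. Bounds for learning a convex truncation set also have a power of $1/p$ in the exponent (Kontonis et al., 2019). For halfspaces, Mazumdar et al. (2026) exploit the fact that the mean of a rare class estimates the normal direction well. To our knowledge, neither dependence on $p$ in Table 1 was known.

Our analysis draws on polynomial regression and its one-sided variants (Kalai et al., 2008; Kanade & Thaler, 2014), moment statistics for convex truncations (De et al., 2023), and random polytopes (Nazarov, 2003). The main new step is to add noise to the minority distribution until its relative entropy is a constant, and to approximate by polynomials only then. For a convex minority class, we prove that this entropy is log-convex in the noise time, so it cannot collapse suddenly.

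Section 2 fixes notation, and Section 3 proves the smoothing lemma behind both upper bounds. Sections 4 and 5 give the upper bounds, and Section 6 gives the lower bounds.

## 2. Preliminaries and Background

### 2.1. Problem Setup and Notation

Let $D$ be a distribution on $\mathbb R^d\times\{\pm1\}$, where $d\ge2$. Put $\eta(x)=\mathbf P(y=1\mid x)$, $p=\mathbf P(y=1)\in(0,\frac12]$ and $L=\ln(1/p)$. For a classifier $h$, define
$$\mathrm{AM}_D[h]=\tfrac12\mathbf P(h(x)=1\mid y=1)+\tfrac12\mathbf P(h(x)=-1\mid y=-1),$$
and $\mathrm{regret}_D[h]=\sup_{h'}\mathrm{AM}_D[h']-\mathrm{AM}_D[h]$.

Throughout, the marginal of $x$ is a nondegenerate Gaussian. Our assumptions and algorithm are affine invariant, so we take it to be the standard Gaussian $\gamma$. The minority distribution $\nu$ has density $\phi=\eta/p\le1/p$ with respect to $\gamma$, and the majority distribution is $\nu_-=(\gamma-p\nu)/(1-p)$. If $h$ predicts $1$ exactly on $A$, then
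$$\mathrm{AM}_D[h]=\frac12+\frac{\nu(A)-\gamma(A)}{2(1-p)}.\tag{1}$$
Thus $h$ is AM-optimal exactly when $A$ attains the *overlap*
$$\omega(\phi)=\min_A\{\nu(A^c)+\gamma(A)\}=\mathbf E_\gamma\min(\phi,1)=1-\mathrm{TV}(\nu,\gamma).$$

Let $\mathcal D$ be a family of distributions with prior $p$. Its *minority sample complexity* $M(\mathcal D)$ is the least value of $np$ for which some algorithm, given an iid sample $S$ of size $n$, has expected regret at most $1/10$ on every $D\in\mathcal D$.

The letters $c,C$ denote positive absolute constants, and $c_\epsilon,C_\epsilon$ depend only on $\epsilon$. Their values may change between occurrences. We write $\mathcal P_k$ for the polynomials of degree at most $k$, and $\|\cdot\|_2$ for the norm of $L^2(\gamma)$.

### 2.2. Gaussian Tools

**Noise Operator.** For $t\ge0$, write $\rho=e^{-t}$ and $\sigma^2=1-\rho^2$, and let $T_tg(x)=\mathbf E\,g(\rho x+\sigma Z)$ with $Z\sim\gamma$. This semigroup has generator $\mathcal L=\Delta-x\cdot\nabla$. It is self-adjoint on $L^2(\gamma)$ and multiplies Hermite components of degree $j$ by $e^{-jt}$ (Bakry et al., 2014).

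If $X\sim\nu$, the law $\nu_t$ of $\rho X+\sigma Z$ has density $\phi_t=T_t\phi$. By Jensen's inequality, $\omega(\phi_t)$ is nondecreasing in $t$. For $t>0$ and bounded $\psi\ge0$ with $\mathbf E_\gamma\psi>0$, let $\pi_z$ have Lebesgue density proportional to $\psi(x)e^{-|x-\rho z|^2/2\sigma^2}$. Differentiating under the integral gives
$$\nabla\ln T_t\psi(z)=\frac{\rho}{\sigma^2}\big(\mathrm{mean}(\pi_z)-\rho z\big),\qquad -\nabla^2\ln T_t\psi(z)=\frac{\mathrm{Id}-\mathrm{Cov}(\pi_z)/\sigma^2}{e^{2t}-1}.\tag{2}$$

**Convex Sets.** For convex $K$, let $K^r=\{x:\mathrm{dist}(x,K)\le r\}$ and $K^{-r}=\{x:B(x,r)\subseteq K\}$. Then (Ball, 1993; Bentkus, 2003)
$$\gamma(K^r\setminus K^{-r})\le Cd^{1/4}r.\tag{3}$$
For every Borel set $A$ and $0\le t\le1$, Pinsker's inequality gives
$$|\gamma(e^{\pm t}A)-\gamma(A)|\le Ct\sqrt d.\tag{4}$$

**Log-Concave Measures.** A probability density that is a log-concave function times a Gaussian density of covariance $\sigma^2\mathrm{Id}$ satisfies (Brascamp & Lieb, 1976)
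$$\mathrm{Var}(g)\le\sigma^2\,\mathbf E|\nabla g|^2.\tag{5}$$
Marginals of log-concave functions are log-concave. A real log-concave random variable with variance $\delta^2$ has density at most $1/\delta$, and exceeds its mean with probability at least $1/e$ (Lovász & Vempala, 2007).

**Spherical Caps.** Let $\mathrm{cap}(\tau)$ be the probability that the first coordinate of a uniform unit vector exceeds $\tau$. For $\sqrt{2/d}<\tau<1$ (Brieden et al., 2001),
$$\frac{(1-\tau^2)^{(d-1)/2}}{6\tau\sqrt d}\le\mathrm{cap}(\tau)\le\frac{(1-\tau^2)^{(d-1)/2}}{2\tau\sqrt d}.\tag{6}$$

## 3. Smoothing Lemma

We use the empirically balanced risk minimizer of Menon et al. (2013), with the hinge loss, a polynomial kernel and no regularization. It can be computed by linear programming.

> **Algorithm 1** Empirically Balanced Hinge Loss Minimization
>
> 1. **Input:** a degree $k$, and a sample $S$ with $n_+$ positive and $n_-$ negative examples. If a class is absent, output any classifier.
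> 2. Choose $f_S\in\mathcal P_k$ minimizing
> $$\widehat{\mathrm{er}}(f)=\frac1{2n_+}\sum_{y_i=1}(1-f(x_i))_++\frac1{2n_-}\sum_{y_i=-1}(1+f(x_i))_+.$$
> 3. **Output:** $h_S=\mathrm{sign}(f_S)$.

Its approximation error is measured by
$$\Psi(f)=\mathbf E_\nu(1-f)_++\mathbf E_\gamma(1+f)_+-2\omega(\phi),\qquad\Psi_k=\inf_{f\in\mathcal P_k}\Psi(f).$$

**Proposition 1.** *Algorithm 1 satisfies* $\mathbf E\,\mathrm{regret}_D[h_S]\le\Psi_k+C\sqrt{(d+1)^k/(np)}$.

*Proof.* Let $\bar f$ be $f$ clipped to $[-1,1]$, and let $G(f)=\mathbf E_\gamma[\,|\phi-1|-(\phi-1)\bar f\,]\ge0$. Then
$$\Psi(f)=G(f)+\mathbf E_\nu(-1-f)_++\mathbf E_\gamma(f-1)_+.$$
Put $\mathrm{er}(f)=\frac12\mathbf E_\nu(1-f)_++\frac12\mathbf E_{\nu_-}(1+f)_+$ and $\mathrm{er}^*=1-\mathrm{TV}(\nu,\gamma)/(1-p)$. From (1) and $\nu_-\le2\gamma$,
$$\mathrm{regret}_D[\mathrm{sign} f]\le\frac{G(f)}{2(1-p)}=\mathrm{er}(\bar f)-\mathrm{er}^*,\qquad\mathrm{er}(f)-\mathrm{er}^*\le\Psi(f).$$

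Condition on labels with $n_+,n_-\ge np/2$. We have $\bar f=-1+\int_{-1}^1\mathbf 1(f>\theta)\,d\theta$, and the sets $\{f>\theta\}$ have VC dimension at most $\dim\mathcal P_k\le(d+1)^k$. The VC inequality (Boucheron et al., 2013) therefore gives
$$\mathbf E\sup_{f\in\mathcal P_k}|\widehat{\mathrm{er}}(\bar f)-\mathrm{er}(\bar f)|\le C\sqrt{(d+1)^k/(np)}.$$
For each fixed $f\in\mathcal P_k$, we also have $\widehat{\mathrm{er}}(\bar f_S)\le\widehat{\mathrm{er}}(f_S)\le\widehat{\mathrm{er}}(f)$, and the last quantity has mean $\mathrm{er}(f)$. This proves the bound conditionally. By Chebyshev's inequality, the excluded labels have probability at most $\min\{1,8/(np)\}$, which is absorbed into the second term. □

Approximating a function in $L^2(\gamma)$ and then changing measure to $\nu$ costs a factor $\|\phi\|_2$, which can equal $p^{-1/2}$. The next lemma lets us change measure after adding noise.

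**Lemma 2 (Smoothing Lemma).** *For all $0\le s<t$,*
$$\Psi_k\le2\big(\omega(\phi_t)-\omega(\phi)\big)+2\|\phi_s\|_2\,e^{-(t-s)k}.$$

*Proof.* Let $g=\mathrm{sign}(\phi_t-1)$. Since $|T_tg|\le1$, self-adjointness gives
$$\Psi(T_tg)=\mathbf E_\gamma[\phi_t(1-g)+1+g]-2\omega(\phi)=2\omega(\phi_t)-2\omega(\phi).$$
Let $w$ be the part of $T_{t-s}g$ of Hermite degree above $k$, so that $\|w\|_2\le e^{-(t-s)k}$. Then $f=T_tg-T_sw$ belongs to $\mathcal P_k$, and
$$\Psi(f)-\Psi(T_tg)\le\mathbf E_\gamma[(\phi+1)T_s|w|]=\mathbf E_\gamma[(\phi_s+1)|w|]\le2\|\phi_s\|_2\|w\|_2.\qquad\square$$

## 4. Learning with a Convex Decision Region

**Assumption A.** *For some AM-optimal classifier, one of the two decision regions is convex.*

Let $\mathcal D_{\rm region}(d,p)$ be the family of distributions with prior $p$ that satisfy Assumption A.

**Theorem 3.** *Under Assumption A, for $\epsilon\in(0,\frac12]$ and $k\ge C\epsilon^{-3}\sqrt d\,\ln(1/(\epsilon p))$, Algorithm 1 satisfies*
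$$\mathbf E\,\mathrm{regret}_D[h_S]\le\epsilon+C\sqrt{(d+1)^k/(np)}.\tag{7}$$
*In particular, $\ln M(\mathcal D_{\rm region}(d,p))\le C\sqrt d\,L\ln d$.*

The proof rests on a noise tolerance bound that does not involve $p$.

**Lemma 4.** *Under Assumption A, $\omega(\phi_t)\le\omega(\phi)+C(t\sqrt d)^{1/3}$ for all $t>0$.*

*Proof.* We may assume $t\sqrt d\le\frac12$. Put $\delta=(t\sqrt d)^{1/3}$ and $r=\sqrt{t/\delta}$, so that $d^{1/4}r=\delta$.

Suppose first that the majority region $K$ is convex, so $\omega(\phi)=\nu(K)+\gamma(K^c)$. For $x\notin K$, choose a unit vector $v$ with $v\cdot x\ge v\cdot z$ for all $z\in K$. The event $\rho x+\sigma Z\in\rho K^{-r}$ implies $v\cdot Z\le-r\rho/\sigma$, which has probability at most $Ct/r^2=C\delta$. By (3) and (4),
$$\omega(\phi_t)\le\nu_t(\rho K^{-r})+1-\gamma(\rho K^{-r})\le\nu(K)+\gamma(K^c)+C\delta.$$

Now suppose that the minority region $K$ is convex, so $\omega(\phi)=\nu(K^c)+\gamma(K)$. We may assume $\nu(K)>0$. Let $\psi_s=T_s(\phi\mathbf 1_K)$. The function $s\mapsto\mathbf E_\gamma\sqrt{\psi_s+\delta}$ takes values in $[0,2]$ and has derivative $\frac14\mathbf E_\gamma[|\nabla\psi_s|^2(\psi_s+\delta)^{-3/2}]$. Hence some $s\in[t,2t]$ satisfies
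$$\mathbf E_\gamma\big[\sqrt{\psi_s}\,|\nabla\ln\psi_s|^2\,\mathbf 1(\psi_s\ge\delta)\big]\le24/t.$$

Apply (2) with $\psi=\phi\mathbf 1_K$ at time $s$. The mean of $\pi_z$ lies in the closure of $K$, so
$$\mathrm{dist}(e^{-s}z,K)\le Ct\,|\nabla\ln\psi_s(z)|.$$
Outside $E=e^sK^r$, we therefore have $|\nabla\ln\psi_s|^2\ge c/(t\delta)$. Using $\min(\psi_s,1)\le\sqrt{\psi_s}$ where $\psi_s\ge\delta$, we get
$$\mathbf E_\gamma[\min(\psi_s,1)\mathbf 1_{E^c}]\le\delta+Ct\delta\cdot24/t\le C\delta.$$
Also $\gamma(E)\le\gamma(K)+C\delta$ by (3) and (4). Consequently
$$\omega(\phi_t)\le\omega(\phi_s)\le\nu(K^c)+\mathbf E_\gamma\min(\psi_s,1)\le\omega(\phi)+C\delta.\qquad\square$$

*Proof of Theorem 3.* Apply Lemma 2 with $s=0$ and $t=c\epsilon^3/\sqrt d$. Lemma 4 and $\|\phi\|_2\le p^{-1/2}$ give $\Psi_k\le\epsilon$, and Proposition 1 gives (7). □

## 5. Learning with a Log-Concave Class Probability

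**Assumption B.** *The function $\eta$ is log-concave.*

This covers indicators of convex sets, logistic and probit models with a concave score, and products of these. It implies Assumption A, since $\{\eta\ge p\}$ is convex. Define
$$\Lambda=\ln\frac{\mathbf E[\eta(x)\mid y=1]}{p}=\ln\|\phi\|_2^2.$$
Let $\mathcal D_{\rm class}(d,p)$ be the family in which $\eta$ is the indicator of a convex set of measure $p$. In this family, $\Lambda=L$.

**Theorem 5 (Rare convex classes need low degree).** *Under Assumption B, for every $\epsilon\in(0,\frac12]$, the bound (7) holds whenever*
$$k\ge\max\Big\{2,\ \Big\lfloor C_\epsilon\sqrt d\,\min\Big(1,\frac{\ln d}{\Lambda}\Big)\Big\rfloor\Big\}.$$
*In particular, $\ln M(\mathcal D_{\rm class}(d,p))\le C\ln d+C(\sqrt d/L)\ln^2d$, and $M(\mathcal D_{\rm class}(d,p))\le Cd^2$ when $L\ge C\sqrt d\ln d$.*

We need four lemmas, all under Assumption B. If $\phi$ is constant then $\Psi(0)=0$, so we exclude this case. Let $m$ be the mean of $\nu$, and define
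$$H(t)=\mathbf E_{\nu_t}\ln\phi_t,\qquad I(t)=\mathbf E_{\nu_t}|\nabla\ln\phi_t|^2,\qquad R(t)=d-\mathbf E_{\nu_t}|x|^2=e^{-2t}R(0).$$
By (2) and (5), every $\phi_t$ is log-concave. The first lemma shows that the entropy $H$ controls both terms in Lemma 2.

**Lemma 6.** *For $t\ge0$, we have $\|\phi_t\|_2\le e^{H(t)}$ and $\omega(\phi_t)\le\mathbf E_\gamma\sqrt{\phi_t}\le e^{-H(t)/4}$.*

*Proof.* By Chen (2023, Theorem 1), $\lambda\mapsto\lambda^{-1}\ln\mathbf E_\gamma e^{\lambda F}$ is convex on $\mathbb R$ for every Lipschitz convex $F$. The function $-\ln\phi_t$ is almost everywhere an increasing limit of such functions, all bounded below by $-L$. Hence $G(\alpha)=\alpha^{-1}\ln\mathbf E_\gamma\phi_t^\alpha$ is concave on $(0,\infty)$. Since $G(1)=0$ and $G'(1)=H(t)$, we get $G(2)\le H(t)$ and $G(\frac12)\le-H(t)/2$. □

The second lemma shows that $\ln H$ is convex. It is related to the concavity of the reciprocal Fisher information of a log-concave density along the heat flow (Toscani, 2014), and to the calculations of Ball & Nguyen (2012).

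**Lemma 7.** *For $t>0$, put $\beta=I/H$, $\lambda=-I'/I$ and $a(t)=e^{2t}-1$. Then $H'=-I<0$ and $H(t)\to0$ as $t\to\infty$. Moreover:*

*(a) $\beta$ is nonincreasing and $\beta\le\lambda$;*

*(b) $\lambda(t)\le2+(1+R(t)/I(t))/t$;*

*(c) $aI-R$ is nondecreasing;*

*(d) $2H(1)\le I(1)\le R(1)+2|m|^2$.*

*Proof.* Write $F=-\ln\phi_t$ and $W=\nabla^2F$. Subscripts on $F$ denote spatial derivatives, and $\langle\cdot\rangle$ denotes expectation under $\nu_t$. By (2) and (5),
$$0\preceq W\preceq\mathrm{Id}/a.$$
Higher derivatives of $F$ are multiples of cumulants of $\pi_z$. By (5), these are bounded uniformly in $z$ and locally uniformly in $t>0$. Since $\phi_t\le1/p$, the differentiations and integrations by parts below are justified.

The operator $\mathcal A=\mathcal L-\nabla F\cdot\nabla$ satisfies $\langle u\,\mathcal Av\rangle=-\langle\nabla u\cdot\nabla v\rangle$, and in particular $\langle\mathcal Av\rangle=0$. Put $\mathcal M=\partial_t-\mathcal L+2\nabla F\cdot\nabla$. Then
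$$\frac d{dt}\langle g\rangle=\langle\partial_tg+\mathcal Lg-2\mathcal Ag\rangle=\langle\mathcal Mg\rangle,\qquad\mathcal M(g^2)=2g\,\mathcal Mg-2|\nabla g|^2.$$
The equation $\partial_tF=\mathcal LF-|\nabla F|^2$ and its spatial derivatives give
$$\mathcal MF=|\nabla F|^2,\qquad\mathcal MF_i=-F_i,\qquad\mathcal MF_{ij}=-2F_{ij}-2(W^2)_{ij}.$$
Set $J=\langle\mathrm{tr}\,W^2\rangle$, $J_3=\langle\mathrm{tr}\,W^3\rangle\ge0$ and $Q=\sum_{i,j,l}\langle F_{ijl}^2\rangle$. We obtain
$$H'=-I,\qquad I'=-2I-2J,\qquad J'=-4J-4J_3-2Q.$$
Here $I>0$ because $T_t$ is injective, and $H(t)\to0$ by bounded convergence.

For (a), Bochner's identity (Bakry et al., 2014) states that
$$\langle(\mathcal Au)^2\rangle=\big\langle\|\nabla^2u\|_{\rm HS}^2+\nabla u^\top(\mathrm{Id}+W)\nabla u\big\rangle.$$
Thus $\sum_i\langle(\mathcal AF_i)^2\rangle=Q+J+J_3$. Since $J=-\sum_i\langle F_i\,\mathcal AF_i\rangle$, Cauchy–Schwarz gives $J^2\le I(Q+J+J_3)$. Therefore
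$$\Big(\frac JI\Big)'=\frac{2\big(J^2-I(Q+J+2J_3)\big)}{I^2}\le-\frac{2J_3}I\le0.$$
So $\lambda=2+2J/I$ is nonincreasing, and $H(t)=\int_t^\infty I\ge I(t)/\lambda(t)$. This gives $\beta\le\lambda$, and hence $\beta'=\beta(\beta-\lambda)\le0$.

Integration by parts gives $\langle x\cdot\nabla F\rangle=R$ and $\langle\mathrm{tr}\,W\rangle=I+R$. It follows that $0\le aJ\le I+R$. This proves (b), as $a\ge2t$. It also proves (c), as $(aI-R)'=2(I+R-aJ)$.

For (d), the bound $\lambda\ge2$ gives $2H\le I$. Applying (5) to each $F_i$, and using $\langle\nabla F\rangle=-e^{-t}m$, gives $I\le J+|m|^2$. At $t=1$ we have $J\le(I+R)/2$, and the claim follows. □

The third lemma isolates the cases that a quadratic classifier handles. The mean and the squared norm were used by De et al. (2023) to test for convex truncation.

**Lemma 8.** *If $\Psi_2>\epsilon$, then*
$$|m|\le4/\epsilon,\qquad|R(0)|\le\bar R:=40\sqrt d/\epsilon^2,\qquad\mathrm{Cov}(\nu)\succeq(\epsilon^3/64)\,\mathrm{Id}.$$

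*Proof.* Suppose $w\in\mathcal P_2$ has standard deviation at most $s$ under both $\nu$ and $\gamma$, and its two means differ by $b>0$. The affine function of $w$ with mean $1$ under $\nu$ and mean $-1$ under $\gamma$ shows that $\Psi_2\le4s/b$.

By (5), we may take $s=1$ for $w=m\cdot x/|m|$, which gives the first bound. For $w=|x|^2$ we may take $s=2\sqrt{d+|m|^2}\le10\sqrt d/\epsilon$, which gives the second.

Finally, suppose $\mathrm{Var}_\nu(v\cdot x)<\epsilon^3/64$ for a unit vector $v$. Let $f=1-32(v\cdot(x-m))^2/\epsilon^2$. Then $\mathbf E_\nu(1-f)_+\le\epsilon/2$, and
$$\mathbf E_\gamma(1+f)_+\le2\gamma\big(|v\cdot(x-m)|\le\epsilon/4\big)\le\epsilon/2.$$
This contradicts $\Psi_2>\epsilon$. □

In the remaining cases, a very small amount of noise preserves a constant fraction of the entropy.

**Lemma 9.** *If $\Psi_2>\epsilon$ and $H(0)\ge40$, then $H(t_1)\ge H(0)/8$ for $t_1=c_\epsilon d^{-3}$.*

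*Proof.* Write $H_0=H(0)$, and consider the convex set $A=\{\phi\ge e^{H_0/4}\}$. Markov's inequality and Lemma 6 give
$$\gamma(A)\le e^{-H_0/4},\qquad\nu(A^c)\le e^{H_0/8}\,\mathbf E_\gamma\sqrt\phi\le e^{-H_0/8}<0.01.$$
Let $\delta^2=\epsilon^3/64$. Then $B(m,\delta/4)\subseteq A$. Otherwise $A^c$ would contain a halfspace $\{v\cdot(x-m)>\delta/4\}$ with $|v|=1$. By Lemma 8 and Section 2.2, this halfspace has $\nu$-measure at least $1/e-1/4>0.01$.

Put $\theta=1/(d+|m|^2)$ and $A'=m+(1+\theta)(A-m)$. By convexity, $A'\supseteq A+B(0,\theta\delta/4)$. Since $|(1+\theta)x-\theta m|^2\ge|x|^2-\theta|m|^2$, a change of variables gives
$$\gamma(A')\le(1+\theta)^de^{\theta|m|^2/2}\gamma(A)\le e^{1-H_0/4}.$$

At time $t_1$, write $\rho X+\sigma Z=[\rho X+(1-\rho)m]+[\sigma Z-(1-\rho)m]$. If $X\in A$, the first bracket lies in $A$. If $|Z|\le2\sqrt d$ and $c_\epsilon$ is small, the second has norm at most $\theta\delta/4$. Hence $\nu_{t_1}(A')\ge0.7$. The data processing inequality for the event $A'$ now gives
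$$H(t_1)\ge0.7\,(H_0/4-1)-\ln2\ge H_0/8.\qquad\square$$

*Proof of Theorem 5.* By Proposition 1, it is enough to show $\Psi_k\le\epsilon$. We may assume $\Psi_2>\epsilon$, so Lemma 8 applies and $|R(t)|\le\bar R$ for all $t$. Put $\ell=4\ln(4/\epsilon)$.

**Step 1: if $H(\tau)\ge2\ell$ for some $\tau>0$, then $k\ge C_\epsilon\beta(\tau)$ suffices.** Choose $\tau\le s<t$ with $H(s)=2\ell$ and $H(t)=\ell$. By Lemma 7(a),
$$\ln2=\int_s^t\beta\le(t-s)\beta(\tau).$$
Lemma 6 gives $\omega(\phi_t)\le\epsilon/4$ and $\|\phi_s\|_2\le e^{2\ell}$. Lemma 2 then gives $\Psi_k\le\epsilon/2+2e^{2\ell}\,2^{-k/\beta(\tau)}$, which proves the claim.

**Step 2: degree $C_\epsilon\sqrt d$ always suffices.** By Lemma 4, we can choose $t_0=c_\epsilon/\sqrt d$ with $\omega(\phi_{2t_0})\le\omega(\phi)+\epsilon/4$. If $H(t_0)<2\ell$, apply Lemmas 2 and 6 with $s=t_0$ and $t=2t_0$.

Otherwise apply Step 1 at $t_0$. If $I(t_0)\le\bar R$, then $\beta(t_0)\le\bar R$. If $I(t_0)>\bar R$, then $\beta(t_0)\le2+2/t_0$ by Lemma 7(a,b). Both bounds are at most $C_\epsilon\sqrt d$.

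**Step 3: degree $C_\epsilon\sqrt d\ln d/\Lambda$ suffices.** Lemma 6 gives $\Lambda\le2H(0)$. In view of Step 2, we may therefore assume $H(0)\ge C'_\epsilon\ln d$, with $C'_\epsilon$ as large as needed. Lemma 9 then gives $H(t_1)\ge H(0)/8$. Let $\xi=\ln(1/t_1)$, so that $1\le\xi\le C_\epsilon\ln d$.

For $t_1\le s\le\tau\le1$, Lemma 7(c) gives
$$2sI(s)\le a(\tau)I(\tau)+R(s)-R(\tau)\le7\tau I(\tau)+2\tau\bar R.$$
Dividing by $2s$ and integrating yields
$$H(t_1)-H(\tau)\le4\tau\,(I(\tau)+\bar R)\,\xi.\tag{8}$$
By Lemmas 7(d) and 8, $I(1)\le2\bar R$ and $H(1)\le\bar R$. Taking $\tau=1$ in (8) shows that $H(t_1)\le13\bar R\xi$. Now fix
$$\tau=\frac{H(t_1)}{16\bar R\xi}.$$
Then $\tau\le1$, and $\tau\ge2t_1$ when $C'_\epsilon$ is large. There are two cases.

- If $H(\tau)\ge H(t_1)/2$, then $(\tau-t_1)\beta(\tau)\le\ln2$ by Lemma 7(a). Thus $\beta(\tau)\le2/\tau$.
- If $H(\tau)<H(t_1)/2$, then (8) forces $I(\tau)\ge\bar R$. Lemma 7(a,b) gives $\beta(\tau)\le4/\tau$, and so $H(\tau)=I(\tau)/\beta(\tau)\ge\bar R\tau/4=H(t_1)/(64\xi)$.

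In both cases $\beta(\tau)\le4/\tau$, and $H(\tau)\ge H(0)/(512\xi)\ge2\ell$ when $C'_\epsilon$ is large. By Step 1, some degree at most $C_\epsilon/\tau\le C_\epsilon\sqrt d\ln d/\Lambda$ suffices. □

## 6. Lower Bounds

The following bounds hold for all algorithms, including randomized ones that know $p$ and the marginal.

**Theorem 10.** *Let $d\ge C$ and $L\ge C$.*

*(a) If $L\le c\sqrt d/\ln d$, then $\ln M(\mathcal D_{\rm class}(d,p))\ge c\sqrt d/L$.*

*(b) If $L\le\sqrt d$, then $\ln M(\mathcal D_{\rm region}(d,p))\ge c\sqrt d\,L$.*

Both parts use random polytopes, as in Nazarov (2003), Klivans et al. (2008) and De & Servedio (2021), with the facets at a distance chosen according to $p$. We analyze them with the mutual information method of Xu & Raginsky (2017).

**Lemma 11.** *Let $U=(u_1,\dots,u_N)$ have independent coordinates. Suppose $U$ determines a distribution $D_U\in\mathcal D$ with marginal $\gamma$ and minority law $\nu_U$. Suppose it also determines a probability measure $\mu_U$ that changes by at most $\delta$ in total variation when one $u_j$ is changed. Write $\bar\mu=\mathbf E\mu_U$. If*
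$$\mathbf E\,\mathrm{TV}(\nu_U,\gamma)\ge0.9,\qquad\mathbf E\,\mathrm{TV}(\nu_U,\mu_U)\le0.1,\qquad\mathrm{TV}(\bar\mu,\gamma)\le0.1,$$
*then $M(\mathcal D)\ge1/(2N\delta^2(L+1))$.*

*Proof.* Draw $S$ from $D_U$, and regard any random seed as part of $S$. The instances are independent of $U$, and each label has entropy at most $p(L+1)$. The mutual information between $U$ and $S$ is therefore at most $np(L+1)$.

For a fixed set $A$ and $s>0$, the bounded differences inequality gives
$$\mathbf E\,e^{s(\mu_U(A)-\bar\mu(A))}\le e^{s^2N\delta^2/8}.$$
Let $A_S$ be the learned positive region. Apply the variational formula for relative entropy to the joint law of $(U,S)$ and the product of its marginals. Optimizing over $s$ gives
$$\mathbf E[\mu_U(A_S)-\bar\mu(A_S)]\le\delta\sqrt{Nnp(L+1)/2}.$$
If the expected regret is at most $1/10$, then (1) gives $\mathbf E[\nu_U(A_S)-\gamma(A_S)]\ge0.7$. The left side above is then at least $1/2$, which proves the claim. □

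In both constructions, the $u_j$ are independent uniform unit vectors.

### 6.1. Convex Minority Classes

*Proof of Theorem 10(a).* Let $b^2=c_1\sqrt d/L$, where $c_1\le1/10$ is an absolute constant chosen below. The range of $L$ lets us assume $b^2\ge8\ln d$. For a standard normal $Z_1$, let $q=\mathbf P(|Z_1|>b)$, which is of order $e^{-b^2/2}/b$. Define
$$K_N=\{x:|u_j\cdot x|\le b\text{ for all }j\le N\},\qquad\mu_U=\gamma(\cdot\mid K_N).$$

**Effect of one slab.** Let $K$ be symmetric and convex, and let $u$ be a unit vector. Under $\gamma(\cdot\mid K)$, the density of $u\cdot x$ is the normal density times an even log-concave function. That factor is nonincreasing on $[0,\infty)$. Hence, as in Šidák (1967), for $b\le b'\le\infty$,
$$\frac{\gamma(K\cap\{|u\cdot x|\le b'\})}{\gamma(K\cap\{|u\cdot x|\le b\})}\le\frac{\mathbf P(|Z_1|\le b')}{1-q}.\tag{9}$$
Taking $b'=\infty$ shows that a slab removes at most a fraction $q$ of the measure. Changing one $u_j$ therefore changes $\ln\gamma(K_N)$ by at most $2q$, and changes $\mu_U$ by at most $\delta=2q$.

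**Fixing the prior.** We have $|x|^2\ge d-3\sqrt{dL}$ outside a set of $\gamma$-measure at most $p^2$ (Laurent & Massart, 2000). Put $\tau^2=b^2/(d-3\sqrt{dL})$. Then $d\tau^2\le b^2+1$ and $d\tau^4\le1$, so (6) gives $\mathrm{cap}(\tau)\ge cq$. Consequently
$$\mathbf E\,\gamma(K_N)\le p^2+e^{-cNq}.$$
By Jensen's inequality, $\mathbf E\ln\gamma(K_N)\le-L$ for some $N\le CL/q$, where $C$ does not depend on $c_1$. This expectation starts at zero and decreases in steps of at most $2q$. We can thus fix $N\le CL/q$ with
$$\mathbf E\ln\gamma(K_N)\in[-L+0.02,\,-L+0.03].$$
The Efron–Stein inequality gives $\mathrm{Var}(\ln\gamma(K_N))\le CNq^2\le CLq\le C/d$. So with probability at least $0.95$, we have $p\le\gamma(K_N)\le e^{0.05}p$.

On this event, let the minority class be $K_N\cap\{|x_1|\le r\}$, with $r\le\infty$ chosen to make its measure exactly $p$. Otherwise let it be a fixed halfspace of measure $p$. Then $D_U\in\mathcal D_{\rm class}(d,p)$, $\mathrm{TV}(\nu_U,\gamma)=1-p\ge0.9$, and $\mathbf E\,\mathrm{TV}(\nu_U,\mu_U)\le0.1$.

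**The average measure.** Widen the slabs one at a time using (9). For $s\ge1$, this gives
$$\frac{\gamma(sK_N)}{\gamma(K_N)}\le\Big(\frac{\mathbf P(|Z_1|\le sb)}{1-q}\Big)^N.$$
Both sides equal one at $s=1$. Comparing their derivatives there yields
$$d-\mathbf E_{\mu_U}|x|^2\le CNqb^2\le Cc_1\sqrt d.$$

The density $w(x)=\mathbf E[\mathbf 1_{K_N}(x)/\gamma(K_N)]$ of $\bar\mu$ is a nonincreasing function of $|x|$. Choose $z$ such that $w\ge1$ when $|x|^2<z$ and $w\le1$ when $|x|^2>z$. Then
$$\mathbf E_\gamma\big[|w-1|\cdot\big||x|^2-z\big|\big]=d-\mathbf E_{\bar\mu}|x|^2\le Cc_1\sqrt d.$$
Under $\gamma$, the density of $|x|^2$ is at most $C/\sqrt d$. Hence
$$\mathrm{TV}(\bar\mu,\gamma)=\mathbf E_\gamma(1-w)_+\le\gamma\big(z\le|x|^2\le z+\sqrt{c_1d}\big)+C\sqrt{c_1}\le C\sqrt{c_1}.$$
Choose $c_1$ so that this is at most $0.1$. Lemma 11 now gives $M\ge c/(L^2q)\ge e^{b^2/4}$. □

### 6.2. Convex Majority Regions

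*Proof of Theorem 10(b).* Put $r_\pm^2=d\pm20\sqrt d$ and $E=\{r_-\le|x|\le r_+\}$. Chebyshev's inequality gives $\gamma(E)\ge0.995$. Set
$$b^2=\sqrt d\,L/200,\qquad\tau=b/r_-,\qquad\tau'=b/r_+.$$
For large $d$, we have $\sqrt{2/d}<\tau'\le\tau\le\min(\frac12,2\tau')$ and $d(\tau^2-\tau'^2)\le L/4$. By (6),
$$\mathrm{cap}(\tau)\le e^{-b^2/4}\le p,\qquad\mathrm{cap}(\tau')\le6p^{-1/4}\,\mathrm{cap}(\tau).$$

The sets $V_j=\{x\in E:u_j\cdot x>\tau|x|\}$ all have measure $v=\gamma(E)\,\mathrm{cap}(\tau)$. Let $N=\lceil2p/v\rceil$, so that $2p\le Nv\le3p$. Define
$$V=\bigcup_{j\le N}V_j,\qquad K=\{x:|x|\le r_+,\ u_j\cdot x\le b\text{ for all }j\le N\}.$$
The set $K$ is convex and disjoint from $V$. Since $L\ge C$,
$$\gamma(K^c)\le0.005+N\,\mathrm{cap}(\tau')\le0.005+20p^{3/4}\le0.01.$$

Take $\mu_U=\frac1N\sum_j\gamma(\cdot\mid V_j)$, for which $\delta=1/N$. Rotation invariance gives $\bar\mu=\gamma(\cdot\mid E)$, so $\mathrm{TV}(\bar\mu,\gamma)\le0.005$. Also,
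$$\mathbf E[Nv-\gamma(V)]\le\sum_{i<j}\mathbf E\,\gamma(V_i\cap V_j)\le(Nv)^2.$$
By Markov's inequality, $\gamma(V)\ge0.99Nv$ with probability at least $1-300p\ge0.99$. On this event, define
$$\eta=2p\,\mathbf 1_{K^c}+\frac{p\,(1-2\gamma(K^c))}{\gamma(V)}\,\mathbf 1_V.$$
Then $0\le\eta\le1$ and $\mathbf E_\gamma\eta=p$. Since $\eta=0$ on $K$ and $\eta\ge2p$ elsewhere, the optimal majority region is $K$. Off this event, let $\eta$ be the indicator of a fixed halfspace of measure $p$.

In both cases $D_U\in\mathcal D_{\rm region}(d,p)$ and $\mathrm{TV}(\nu_U,\gamma)\ge0.9$. On the event, $\nu_U$ and $\mu_U$ both dominate $0.98\,\gamma(\cdot\mid V)$. Hence $\mathbf E\,\mathrm{TV}(\nu_U,\mu_U)\le0.03$. Lemma 11 gives
$$M\ge\frac N{2(L+1)}\ge\frac{p\,e^{b^2/4}}{L+1}\ge e^{c\sqrt d\,L}.\qquad\square$$

## 7. Conclusion

The number of minority examples does not by itself determine how hard an imbalanced problem is. For two nested families that have essentially the same complexity at constant $p$, imbalance divides the exponent by $\ln(1/p)$ in one and multiplies it by $\ln(1/p)$ in the other. Empirically balanced hinge loss minimization is optimal for both, up to factors of $\ln d$ in the exponent.

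These results concern Gaussian marginals and fixed AM-regret. They do not give high precision, which would require a false positive rate of order $p$. The improvement in Theorem 5 begins once $\ln(1/p)$ exceeds a multiple of $\ln d$, and we do not know whether this factor can be removed. The hard instances in Theorem 10(b) have a convex majority region, so the exact exponent for a convex minority region with otherwise arbitrary noise also remains open.
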